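# Logistic Bandits with $\tilde O(\sqrt{(d+K)T})$ Regret without Exponential Dependence on the Parameter Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed logistic bandits with $d$-dimensional features and no diversity condition on the contexts. Bae and Lee (2026) proved a regret bound of $\tilde O(\kappa\sqrt{dT}+\kappa^{2.5}d^{2.5})$, where the inverse curvature $\kappa$ is exponential in the parameter norm bound $B$. Under the same assumptions, we give a polynomial-time algorithm, SupTrackLog, with regret $\tilde O(\sqrt{(d+K)T})$, in which $\kappa$ enters only through powers of $\log\kappa$. For $K\le d$ this is $\tilde O(\sqrt{dT})$ at every horizon, with no burn-in term. More generally, the algorithm attains

$$\tilde O\Big(\min\Big\{T,\ K^{1/4}T^{3/4},\ \sqrt{dT}+\min\{\sqrt{KT},\sqrt\kappa\,d\}\Big\}\Big),$$

and we prove that this rate is minimax optimal up to logarithmic factors whenever $d\ge \max\{2,B^2\}$. The main tool is a randomized gradient update that is exactly reversible with respect to a Gaussian centered at the unknown parameter. It supplies initial estimates accurate enough for a one-step correction in any dimension.

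## 1 Introduction

The logistic function is nearly flat far from the origin, so some arms of a logistic bandit reveal very little. Regret bounds usually pay for this through a quantity $\kappa$ of order $e^B$. Bae and Lee (2026) showed that a $\sqrt{dT}$ leading term is possible without context diversity. However, that term is multiplied by $\kappa$, and their bound is nontrivial only when $T$ exceeds $\kappa^{2.5}d^{2.5}$. They asked whether the dependence on $\kappa$ and on $d$ can be reduced.

We determine both dependences up to logarithmic factors. Throughout, $\tilde O$ hides fixed powers of $\log(\kappa KT/\delta)$, where $\delta$ is the failure probability. Our results are as follows.

- We prove a regret bound of $\tilde O(\sqrt{(d+K)T})$, with no polynomial dependence on $\kappa$ in any term.
- For large $K$, we prove $\tilde O(\sqrt{d\Sigma_T}+\sqrt\kappa\,d)$, where $\Sigma_T\le T/4$ is the total reward variance of the optimal arms. This improves both terms of the bound of Bae and Lee for every $K$.
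- For large $d$, we prove $\tilde O(K^{1/4}T^{3/4})$. For fixed $K$, this is sublinear even if $d$ grows with $T$.
- We prove a lower bound that matches the best of these three bounds and the trivial bound $T$.

**Table 1.** Regret bounds without context diversity.

| Algorithm | Regret $\tilde O(\cdot)$ |
|---|---|
| Logistic-UCB-2 (Faury et al., 2020) | $d\sqrt T+\kappa d^2$ |
| SquareCB (Foster and Rakhlin, 2020) | $\min\{\sqrt{dKT},\ K^{1/2}T^{3/4}\}$ |
| SupSplitLog (Bae and Lee, 2026) | $\kappa\sqrt{dT}+\kappa^{2.5}d^{2.5}$ |
| SupTrackLog (this paper) | $\min\{\sqrt{(d+K)T},\ \sqrt{dT}+\sqrt\kappa d,\ K^{1/4}T^{3/4}\}$ |

## 2 Related Work

The $\sqrt{dT}$ rate for finite-armed linear bandits comes from the layered elimination scheme of Auer (2002); see also Chu et al. (2011). Li et al. (2017) and Jun et al. (2021) extended it to logistic rewards under a diversity assumption. The closest work to ours is Bae and Lee (2026), who removed that assumption. We retain their split into pilot and estimation samples and their use of a one-step correction. All these results use contexts that do not react to the agent. In the linear model, Jin (2026) showed that adaptive contexts rule out the $\sqrt{dT}$ rate.

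For general arm sets, Faury et al. (2020) moved $\kappa$ to a second-order term, and Abeille et al. (2021) obtained a variance-dependent leading term. Both leading terms are linear in $d$. SquareCB, run with an online logistic regression oracle (Foster et al., 2018), avoids powers of $\kappa$ but depends on the product $dK$. We replace this product by the sum $d+K$.

Our lower bound has two parts. The first is the block construction of Abe and Long (1999) and Chu et al. (2011). The second hides one good arm among many uninformative ones, an idea used for logistic bandits by Dong et al. (2019). Bakhtiari et al. (2026) give a related lower bound on the eluder dimension.

## 3 Problem Setting

Let $K,T\ge2$. In round $t$, the agent sees $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$ and selects $a_t$. Conditionally on the past and on $a_t$, the reward is Bernoulli with mean $\mu(z_{t,a_t})$, where $z_{t,a}=x_{t,a}^\top\theta^*$ and $\mu(z)=1/(1+e^{-z})$. With $z_t^*=\max_a z_{t,a}$, define

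$$R_T=\sum_{t=1}^T\big[\mu(z_t^*)-\mu(z_{t,a_t})\big],\qquad \Sigma_T=\sum_{t=1}^T\dot\mu(z_t^*).$$

We use the assumptions of Bae and Lee (2026), with $B$ and $\kappa$ known.

**Assumption 1.** All features satisfy $\|x_{t,a}\|\le1$, and $\|\theta^*\|\le B$, in the Euclidean norm.

**Assumption 2.** We have $\dot\mu(x_{t,a}^\top\theta)\ge1/\kappa$ for all $t,a$ and all $\|\theta\|\le B$.

**Assumption 3.** The contexts do not depend on the agent's randomization, actions or rewards. We condition on them and treat them as fixed.

**Remark (normalization).** Since $\dot\mu(z)\le e^{-|z|}$, Assumption 2 gives $B\|x_{t,a}\|\le\log\kappa$. Rescaling the features and the parameter therefore replaces $B$ by $\min\{B,\log\kappa\}$. As $\kappa\ge4$, we may raise this value to $1$ if necessary and assume

$$1\le B\le\log\kappa .$$

We make no other use of Assumption 2.

The letters $C,c$ denote positive absolute constants. For $\epsilon\in(0,1]$, define

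$$D_\epsilon(y,z)=|\mu(y)-\mu(z)|\,\mathbf 1\{|y-z|>\epsilon\}.$$

Elementary facts (F1)–(F3) about $\mu$ and $D_\epsilon$ are collected in Appendix C.

## 4 Challenges in Removing $\kappa$ and the Burn-in Term

Suppose the $i$th observation has logit $z_i$ and is linearized at an initial estimate $\bar z_i$. The Taylor remainders widen the resulting confidence interval by a factor governed by the square root of

$$\sum_i\dot\mu(z_i)(\bar z_i-z_i)^4. \tag{1}$$

Bae and Lee control the remainder by making every initial error small through a $d$-dimensional confidence ellipsoid. This causes their $\kappa^{2.5}d^{2.5}$ term. We instead allow some large errors and bound (1) directly, independently of $d$ and $\kappa$ up to logarithms.

A second obstacle is that an arm with a very negative logit can cost constant regret while giving almost no information. We have two remedies. Occasional uniform exploration screens out such arms at cost $\tilde O(\sqrt{KT})$. Alternatively, a geometric upper bound rules them out at cost $\tilde O(\sqrt\kappa d)$.

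Finally, our bound on (1) requires a fixed design, whereas our confidence widths depend on rewards. Each estimator must therefore receive samples chosen without consulting its own state.

## 5 Main Idea and Algorithm Design

Fix $\delta\in(0,1)$ and set

$$L=5\log(2KT/\delta),\qquad G=10^4B^2L,\qquad \alpha=10^6B^2L,$$

$$S=\lceil\log_2T\rceil,\qquad J=\lceil\log_2(KT)\rceil,\qquad \epsilon_k=2^{-k}.$$

Note that $S\le L$ and $J+1\le L$. The algorithm is built from trackers and buckets. When describing one of them, we write $(x_i,r_i)$ for its $i$th sample and $z_i=x_i^\top\theta^*$.

**Trackers.** A tracker of scale $\epsilon$ has step size $\eta=\epsilon^2/(16L)$ and starts at $\vartheta_1=0$. On sample $i$, it predicts $y_i=x_i^\top\vartheta_i$. With a fresh fair coin $c_i\in\{0,1\}$, it then updates by

$$r_i'\sim\mathrm{Bern}\Big(\mu\big(y_i+\eta\|x_i\|^2(r_i-\tfrac12)\big)\Big),\qquad \vartheta_{i+1}=\vartheta_i+\eta c_i(r_i-r_i')x_i. \tag{2}$$

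**Initial estimates.** A bucket runs trackers of scales $\epsilon_0,\dots,\epsilon_S$, which share the coins $c_i$. Denote their predictions by $y_i^{(0)},\dots,y_i^{(S)}$. Set $\bar z_i^{(0)}=y_i^{(0)}$. For $k\ge1$, let $\bar z_i^{(k)}$ be the projection of $y_i^{(k)}$ onto

$$[\bar z_i^{(k-1)}-\epsilon_{k-1},\ \bar z_i^{(k-1)}+\epsilon_{k-1}].$$

Let $\bar z_i$ be the projection of $\bar z_i^{(S)}$ onto $[-B,B]$, and put $w_i=\dot\mu(\bar z_i)$.

**One-step correction.** After $n$ samples, the estimation set is $E_n=\{i\le n:c_i=0\}$. Its rewards have no effect on the trackers. Define

$$H_n=GI+\sum_{i\in E_n}w_ix_ix_i^\top,\qquad \hat\theta_n=H_n^{-1}\sum_{i\in E_n}x_i\big(w_i\bar z_i+r_i-\mu(\bar z_i)\big).$$

**Geometric upper bounds.** For each integer $1\le v\le B$, put $N_v=8Ge^v$ and $\gamma_v=1/(2BN_v)$. The bucket keeps a pair $(\psi_v,b_v)\in\mathbb R^d\times\mathbb R$, initially $(0,2)$, and defines

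$$U_v(x)=2b_v+B\|x-2\psi_v\|.$$

If sample $i$ satisfies $y_i^{(0)}\le-v$ and $U_v(x_i)>B-2v+7$ on arrival, the bucket updates

$$(\psi_v,b_v)\leftarrow(1-\gamma_v)(\psi_v,b_v)+\gamma_v(x_i,\,2-v).$$

The bucket's current confidence bounds are

$$\mathrm{lcb}(x)=x^\top\hat\theta_n-\alpha\|x\|_{H_n^{-1}},\qquad \mathrm{ucb}(x)=\min\Big\{x^\top\hat\theta_n+\alpha\|x\|_{H_n^{-1}},\ \min_vU_v(x)\Big\}.$$

**The algorithm.** There is one bucket for each pair $(s,j)$ with $1\le s\le S$ and $0\le j\le J$. An arm with feature $x$ is *wide* for bucket $(s,j)$ if that bucket's bounds satisfy $\mu(\mathrm{ucb}(x))-\mu(\mathrm{lcb}(x))>\epsilon_s$.

There are also separate *screening trackers* of scales $\epsilon_0,\dots,\epsilon_\ell$. Put $W=\sqrt{GKT}$ and $q_k=4^kW/T$.

> **Algorithm 1: SupTrackLog, round $t$.** Start with $A=[K]$.
>
> 1. **Screening.** For $k=0,\dots,\ell$:
>    - With probability $q_k$, play a uniform arm of $A$, give the sample to screening tracker $k$, and end the round.
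>    - Otherwise, compute this tracker's predictions $y_a$. Keep in $A$ the arms with $y_a\ge\max_{a'\in A}y_{a'}-2\epsilon_k$.
> 2. **Elimination.** For $s=1,\dots,S$:
>    - Set $Q=A$. For $j=0,\dots,J$:
>      - With probability $\min\{1,2^{j-J}|Q|\}$, play a uniform arm of $Q$, give the sample to bucket $(s,j)$, and end the round.
>      - Otherwise, remove from $Q$ each arm $a$ that is not wide for this bucket, and record $m_a=\mu(\mathrm{ucb}(x_{t,a}))$.
>    - Keep in $A$ the arms with $m_a\ge\max_{a'\in A}m_{a'}-\epsilon_s$.
> 3. Play the first arm of $A$ and discard the sample.

A round can pass $j=J$ only if $Q$ is empty, so all required scores $m_a$ are defined. We use three configurations:

- **(i)** Use all steps, with $\ell=0$.
- **(ii)** Omit Step 1.
- **(iii)** Omit Step 2, and take the largest $\ell$ with $q_\ell\le1/4$.

In (i) and (iii) we assume $q_0\le1/4$. Otherwise $T<4W$, and their bounds below hold for any policy.

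**Remark (origin of the ingredients).** Rating updates with a known invariant distribution were developed by Brinkhuis and Maris (2010) and Bolsinova et al. (2022), and (2) follows that principle. Our analysis of it uses the forward–backward martingale idea of Lyons and Zheng (1988). The nested projections follow Lepski (1991). The fourth power in (1) parallels the $n^{-1/4}$ condition in debiased estimation (Chernozhukov et al., 2018). The geometric sampling rates resemble the iterative row sampling of Cohen et al. (2015), and screening is related to apple tasting (Helmbold et al., 2000).

We state the upper bound in terms of the data-dependent quantity

$$\Gamma=\log\det\Big(I+\sum_{t=1}^T\dot\mu(z_{t,a_t})x_{t,a_t}x_{t,a_t}^\top\Big)\le d\log(1+T).$$

**Theorem 1.** Under Assumptions 1–3, each configuration satisfies its corresponding bound with probability at least $1-\delta$:

$$\begin{aligned}
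\text{(i)}\quad&R_T\le C\big(B^2L^2\sqrt{\Gamma T}+B\sqrt{LKT}\big),\\
\text{(ii)}\quad&R_T\le C\big(B^2L^2\sqrt{\Gamma\Sigma_T}+B^4L^4\sqrt\kappa\,(\Gamma+1)\big),\\
\text{(iii)}\quad&R_T\le C\sqrt B\,(LK)^{1/4}T^{3/4}.
\end{aligned}$$

With rank-one updates of $H_n^{-1}$, a round takes $O(L^2Kd(d+B))$ arithmetic operations. Choosing the configuration from the known parameters gives regret $\tilde O(\mathfrak r)$, where

$$\mathfrak r=\min\Big\{T,\ K^{1/4}T^{3/4},\ \sqrt{dT}+\min\{\sqrt{KT},\sqrt\kappa\,d\}\Big\}.$$

Taking $\delta=1/T$ gives the same rate in expectation. The next theorem, proved in Appendix B, shows that this rate is optimal.

**Theorem 2.** Let $B\ge1$, $\kappa=1/\dot\mu(B)$, $d\ge\max\{2,B^2\}$ and $K,T\ge2$. For every algorithm, some instance satisfying Assumptions 1–3 has $\mathbb E R_T\ge c\,\mathfrak r/B^2$.

## 6 Analysis

We first show that all confidence bounds are valid and then bound the regret. The proofs of Lemmas 4–6 are in Appendix A.

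### 6.1 Uniform Validity of the Confidence Bounds

**Fixed design.** Call each screening tracker and each bucket a *module*, and order the modules as Algorithm 1 visits them. Realize the random choices in Steps 1–2 by independent *routing variables* for each round and module.

Give each module its own independent *private variables*. These consist of its coins, the uniforms used in (2), and a sequence of uniforms that generates its rewards. Its $i$th reward is one exactly when the $i$th uniform of this sequence is at most $\mu(z_i)$. This construction has the correct law.

**Lemma 3.** Condition on all routing variables and on the private variables of the modules preceding a given module. Then that module's feature sequence is deterministic, and its rewards are independent Bernoulli variables with means $\mu(z_i)$.

*Proof.* Whether a round ends at a module, and with which arm, depends only on the routing variables and the states of strictly earlier modules. A module's state changes only through its own samples. Induction over the module order shows that the conditioned variables determine all earlier states, and hence the given module's features. Its own private variables are independent of the conditioning. ∎

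For the rest of this subsection, fix such a design, with at most $T$ samples.

**Tracker errors.** The following bound does not involve $d$ or $\kappa$.

**Lemma 4.** With probability at least $1-2e^{-L}$, a tracker of scale $\epsilon\in(0,1]$ satisfies

$$\sum_iD_\epsilon(y_i,z_i)\le G\epsilon^{-3}.$$

For a bucket, let $\mathcal E_1$ be the event that this holds for all its $S+1$ trackers.

**Remainder term.** Define

$$\mathcal B=\{i:|y_i^{(0)}-z_i|>1\},\qquad \xi_i=\mu(z_i)-\mu(\bar z_i)-w_i(z_i-\bar z_i),$$

$$H_n^*=GI+\sum_{i\in E_n}\dot\mu(z_i)x_ix_i^\top.$$

**Lemma 5.** On $\mathcal E_1$, we have $H_n^*\preceq e^3H_n$ for all $n$, and

$$\sum_{i\in\mathcal B}|\xi_i|\le46BG,\qquad \sum_{i\notin\mathcal B}\xi_i^2/w_i\le6\cdot10^6SG.$$

**Geometric upper bounds.**

**Lemma 6.** On $\mathcal E_1$, the following hold for each integer $1\le v\le B$.

1. At all times, $x^\top\theta^*\le U_v(x)$ for every $x$.
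2. At most $48B^2Ge^v$ samples satisfy both $z_i<-v-1$ and $U_v(x_i)>B-2v+7$ on arrival.

**Final bound.**

**Lemma 7.** With probability at least $1-4KT^2e^{-L}$, the event $\mathcal E_1$ holds and

$$|x^\top(\hat\theta_n-\theta^*)|\le\alpha\|x\|_{H_n^{-1}}$$

for all sample counts $n<T$ and all $x\in\{x_{t,a}\}$. In particular, $\mathrm{lcb}(x)\le x^\top\theta^*\le\mathrm{ucb}(x)$.

*Proof.* Fix $n$ and $x$. Write $H=H_n$, $\rho=\|x\|_{H^{-1}}$ and $f_i=x^\top H^{-1}x_i$. Then

$$x^\top(\hat\theta_n-\theta^*)=\underbrace{\sum_{i\in E_n}f_i(r_i-\mu(z_i))}_{\text{noise}}+\underbrace{\sum_{i\in E_n}f_i\xi_i}_{\text{remainder}}-\underbrace{Gx^\top H^{-1}\theta^*}_{\text{bias}}.$$

The definition of $H$ gives $|f_i|\le\rho/\sqrt G$ and $\sum_{i\in E_n}w_if_i^2\le\rho^2$. It also bounds the bias by $B\sqrt G\rho$ in absolute value. On $\mathcal E_1$, Lemma 5 and Cauchy–Schwarz give

$$|\text{remainder}|\le\big(46B\sqrt G+\sqrt{6\cdot10^6SG}\big)\rho.$$

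Now condition on the coins, the trackers' internal randomness, and the rewards with $c_i=1$. This determines $\mathcal E_1$ and the $f_i$, while the rewards in $E_n$ remain independent with their original means. On $\mathcal E_1$, the noise has variance at most $x^\top H^{-1}H_n^*H^{-1}x\le e^3\rho^2$. By Bernstein's inequality, $|\text{noise}|\le7\sqrt L\rho$ except with probability $2e^{-L}$.

The three bounds sum to at most $\alpha\rho$. The total failure probability is at most $(2(S+1)+2KT^2)e^{-L}\le4KT^2e^{-L}$. The last assertion follows using Lemma 6. ∎

### 6.2 Regret Analysis

We work on the event that Lemma 7 holds for every bucket, Lemma 4 holds for every screening tracker, and all applications of Lemma 11 below succeed. There are two such applications per screening stage and two more in Lemma 9. There are at most $KT^2$ buckets and at most $T$ screening stages. By Lemma 3, the failure probability is at most

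$$(4K^2T^4+4T+2)e^{-L}\le\delta.$$

Let $\mathbb E_t$ denote expectation given the history before round $t$. Let $A_{t,k}$ be the set on which screening stage $k$ would act, and let $A_{t,\ell+1}$ be the set that would survive screening. The history determines these sets even if the round ends earlier. Using the predictions $y_a$ of screening tracker $k$ in round $t$, define

$$\mathrm{Err}_{t,k}=\sum_{a\in A_{t,k}}D_{\epsilon_k}(y_a,z_{t,a}),\qquad M_{t,k}=\max_{a\in A_{t,k}}\mu(z_{t,a}).$$

**Lemma 8.** For each $k\le\ell$, at most $3\cdot4^kW$ rounds end at screening stage $k$, and $\sum_t\mathrm{Err}_{t,k}\le8\cdot2^kW$. Moreover, $M_{t,k}-M_{t,k+1}\le\mathrm{Err}_{t,k}$, and every $a\in A_{t,k+1}$ satisfies

$$M_{t,k}-\mu(z_{t,a})\le\mu(y_a+3\epsilon_k)-\mu(y_a-\epsilon_k)+\mathrm{Err}_{t,k}. \tag{3}$$

*Proof.* The condition $q_0\le1/4$ implies $W\ge G\ge L$. By Lemma 11, at most $2q_kT+L\le3\cdot4^kW$ rounds end at stage $k$.

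Since $\sum_{k\le\ell}q_k\le1/3$, each arm of $A_{t,k}$ is given to tracker $k$ with conditional probability at least $q_k/(2K)$. Lemmas 11 and 4 yield

$$\frac{q_k}{2K}\sum_t\mathrm{Err}_{t,k}\le2G8^k+2L\le4G8^k,$$

which is the second claim.

Let $a'$ attain $M_{t,k}$. If $a'$ survives, then $M_{t,k+1}=M_{t,k}$. Otherwise the arm $a$ with the largest prediction survives and has $y_{a'}+\epsilon_k<y_a-\epsilon_k$. Applying (F3) to both arms gives $M_{t,k}-M_{t,k+1}\le\mathrm{Err}_{t,k}$.

Finally, any survivor $a\ne a'$ has $y_{a'}\le y_a+2\epsilon_k$, so (F3) gives (3). For $a=a'$, (3) is immediate. ∎

For a round reaching Step 2, let $\Delta_t'$ be the regret relative to the best arm entering that step. Set $\Delta_t'=0$ in other rounds. Let $\mathcal W$ be the set of rounds whose sample enters the estimation set of a bucket for which it is wide on arrival.

**Lemma 9.** In configurations (i) and (ii), a round ending at level $s$ has $\Delta_t'\le4\epsilon_s$, and

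$$\sum_t\Delta_t'\le16\sum_{t\in\mathcal W}\Delta_t'+21L.$$

*Proof.* The scores at level $s$ satisfy $\mu(z_{t,a})\le m_a\le\mu(z_{t,a})+\epsilon_s$. Hence the best entering arm survives, and every survivor has gap at most $2\epsilon_s$. This proves the first claim, which is trivial for $s=1$. It also shows that Step 3 contributes at most $2T\epsilon_S\le2$ in total.

Given the history, the sets $Q$ met by a round are deterministic until it ends. Let $p_{s,j}(a)$ be the conditional probability that arm $a$ is given to bucket $(s,j)$. Suppose $p_{s,j+1}(a)>0$. Then, at $(s,j)$, arm $a$ lies in $Q$ and is wide, and $2^{j-J}|Q|<1$. Given that $(s,j)$ is reached, $a$ is played there with probability exactly $2^{j-J}$, and at $(s,j+1)$ with at most twice that probability. Thus

$$p_{s,j+1}(a)\le2p_{s,j}(a)\,\mathbf 1\{a\text{ is wide for }(s,j)\}.$$

Also, $\sum_ap_{s,0}(a)\le2^{-J}K\le1/T$.

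Put $Y_t=\Delta_t'\mathbf 1\{t\text{ ends at a bucket}\}$ and $Y_t'=\Delta_t'\mathbf 1\{t\in\mathcal W\}$. Each sample enters the estimation set with probability $1/2$, so $\mathbb E_tY_t\le4\mathbb E_tY_t'+S/T$. Two applications of Lemma 11 give $\sum_tY_t\le16\sum_tY_t'+17L+2S$. Adding the contribution of Step 3 finishes the proof. ∎

**Proof of Theorem 1.** For $t\in\mathcal W$, write $\sigma_t=\dot\mu(z_{t,a_t})$ and $\omega_t=\alpha\|x_{t,a_t}\|_{H^{-1}}$, where $H$ is the receiving bucket's matrix before the update. Apply Lemma 5 and the elliptical potential lemma to each of the at most $L^2$ buckets. This gives

$$\sum_{t\in\mathcal W}\sigma_t\omega_t^2\le\Lambda:=2e^3L^2\alpha^2\Gamma\le CB^4L^4\Gamma. \tag{4}$$

Suppose that $t\in\mathcal W$ ends at level $s$ and $\omega_t\le1$. The confidence interval contains $z_{t,a_t}$ and has length at most $2\omega_t$. Since the arm is wide, (F1) gives $\epsilon_s<2e^2\sigma_t\omega_t$. By Lemma 9,

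$$\Delta_t'\le8e^2\sigma_t\omega_t\qquad\text{if }\omega_t\le1. \tag{5}$$

*Configuration (i).* Let $y$ be the screening prediction for the played arm. By (F1) and (F2), $\dot\mu(y)\le e\sigma_t+2\mathrm{Err}_{t,0}$. By (F1), $\mu(y+3)-\mu(y-1)\le C\dot\mu(y)$. So (3) with $k=0$ gives $\Delta_t'\le C(\sigma_t+\mathrm{Err}_{t,0})$. Using this when $\omega_t>1$ and (5) otherwise, we obtain

$$\Delta_t'\le C(\sigma_t\omega_t+\mathrm{Err}_{t,0})\qquad\text{for all }t\in\mathcal W.$$

Lemmas 8 and 9, Cauchy–Schwarz and (4) now give

$$R_T\le3W+\sum_t\mathrm{Err}_{t,0}+\sum_t\Delta_t'\le C\big(W+\sqrt{\Lambda T}\big),$$

which is bound (i).

*Configuration (ii).* Here $\Delta_t'$ is the actual regret. By (F1), $\sum_{t\in\mathcal W}\sigma_t\le\Sigma_T+R_T$. By (4) and (5), the rounds of $\mathcal W$ with $\omega_t\le1$ contribute at most $C\sqrt{\Lambda(\Sigma_T+R_T)}$.

Over the remaining rounds of $\mathcal W$, (4) gives $\sum\sigma_t\le\Lambda$. Consider such a round at level $s$, with logit $z=z_{t,a_t}$. Set

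$$v=\big\lceil(B+7+\log(1/\epsilon_s))/2\big\rceil,\qquad\text{so that}\qquad \epsilon_se^v\le Ce^{B/2}\le C\sqrt\kappa.$$

There are three cases.

- If $z\ge0$, then $\Delta_t'\le1-\mu(z)\le2\sigma_t$.
- If $-v-1\le z<0$, then $\sigma_t\ge e^{-v-1}/4$. Hence $\Delta_t'\le4\epsilon_s\le C\sqrt\kappa\,\sigma_t$.
- If $z<-v-1$, then $v\le B$. Wideness implies $e^{\mathrm{ucb}}>\mu(\mathrm{ucb})>\epsilon_s$, so $U_v(x_{t,a_t})>\log\epsilon_s\ge B-2v+7$. By Lemma 6, these rounds cost at most $4\epsilon_s\cdot48B^2Ge^v\le CB^2G\sqrt\kappa$ per bucket.

Lemma 9 therefore gives

$$R_T\le C\sqrt{\Lambda(\Sigma_T+R_T)}+C\sqrt\kappa\,(\Lambda+L^2B^2G).$$

Solving for $R_T$ proves bound (ii).

*Configuration (iii).* By Lemma 8 and $\dot\mu\le1/4$, each arm of $A_{t,k+1}$ has regret at most $\epsilon_k+\sum_{j\le k}\mathrm{Err}_{t,j}$. Apart from the error terms, a round ending at stage $k$ thus costs at most $2\epsilon_k$, and a round ending in Step 3 costs at most $\epsilon_\ell$. Hence

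$$R_T\le\sum_{k=0}^\ell\big(6\cdot2^kW+8\cdot2^kW\big)+T2^{-\ell}\le18\sqrt{WT},$$

where we used $\frac14\sqrt{T/W}<2^\ell\le\frac12\sqrt{T/W}$. This is bound (iii). ∎

## 7 Conclusion and Future Work

For $d\ge\max\{2,B^2\}$, Theorems 1 and 2 determine the minimax regret of $K$-armed logistic bandits up to powers of $\log(\kappa KT)$. When $K\le d$, neither a power of $\kappa$ nor a burn-in term is needed.

Our bounds carry more logarithmic factors than those of Bae and Lee, including powers of $B\le\log\kappa$. The constants are large, and we make no claim about empirical performance. Reducing these factors remains open, as does the optimal dependence on $\kappa$ when $d<B^2$ and $K$ is large.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
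- M. Abeille, L. Faury and C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- S. Bae and D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.
- A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz and C. Szepesvári. Eluder dimension: localise it! arXiv:2601.09825, 2026.
- M. Bolsinova et al. Urnings: a new method for tracking dynamically changing parameters in paired comparison systems. JRSS C, 2022.
- M. Brinkhuis and G. Maris. Adaptive estimation: how to hit a moving target. Cito Report 2010-1, 2010.
- V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal, 2018.
- W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
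- M. Cohen et al. Uniform sampling for matrix approximation. ITCS, 2015.
- S. Dong, T. Ma and B. Van Roy. On the performance of Thompson sampling on logistic bandits. COLT, 2019.
- L. Faury, M. Abeille, C. Calauzènes and O. Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.
- D. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: the importance of being improper. COLT, 2018.
- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- D. Helmbold, N. Littlestone and P. Long. Apple tasting. Information and Computation, 2000.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- K.-S. Jun, L. Jain, B. Mason and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. ICML, 2021.
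- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications, 1991.
- L. Li, Y. Lu and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. ICML, 2017.
- T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque, 1988.

## Appendix A. Deferred Proofs for Section 6

### A.1 Proof of Lemma 4

Samples with $x_i=0$ cause no error and no update, so we omit them. Let $n\le T$ be the number of remaining samples, and let $P_i$ be the Markov kernel of step $i$.

*Step 1: reversibility.* Fix $i$ and write $x=x_i$, $z=z_i$, $h=\eta\|x\|^2$ and $u=x^\top(\vartheta-\theta^*)$. The chain moves from $\vartheta$ to $\vartheta\pm\eta x$, changing $u$ by $\pm h$, with probabilities

$$p_+(\vartheta)=\tfrac12\mu(z)\mu(-z-u-h/2),\qquad p_-(\vartheta)=\tfrac12\mu(-z)\mu(z+u-h/2).$$

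Otherwise it stays put. Let $\pi$ be the density of $N(\theta^*,\eta I)$. Since $\mu(y)/\mu(-y)=e^y$,

$$\frac{p_+(\vartheta)}{p_-(\vartheta+\eta x)}=e^{-u-h/2}=\frac{\pi(\vartheta+\eta x)}{\pi(\vartheta)}. \tag{6}$$

Thus every $P_i$ is reversible with respect to the same distribution $\pi$.

*Step 2: forward and backward products.* Let $V_i$ be any positive deterministic functions, and put $g_i=\log(V_i/P_iV_i)$. Define

$$Z=\prod_{i=1}^n\frac{V_i(\vartheta_{i+1})}{P_iV_i(\vartheta_i)},\qquad Z'=\prod_{i=1}^n\frac{V_i(\vartheta_i)}{P_iV_i(\vartheta_{i+1})}.$$

By the Markov property, $\mathbb EZ=1$. For $Z'$, multiply the detailed balance identities (6) along each of the finitely many paths from $\vartheta_1=0$. This gives

$$\mathbb EZ'=\sum_{\text{paths}}\frac{\pi(\vartheta_{n+1})}{\pi(0)}\prod_{i=1}^n\frac{P_i(\vartheta_{i+1},\vartheta_i)V_i(\vartheta_i)}{P_iV_i(\vartheta_{i+1})}.$$

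A point start does not control this sum, because it ranges over many endpoints. **Every tracker is therefore initialized by adding to its starting point $0$ an independent $N(0,\eta I)$ perturbation.** This draw is part of the definition of the tracker in all statements above. It is one of the module's private variables in Lemma 3 and is part of the internal randomness in Lemma 7.

So let $\vartheta_1\sim N(0,\eta I)$, and write $\mathbb E_\pi$ for expectation when $\vartheta_1\sim\pi$ instead. Under $\mathbb E_\pi$, the reversed sequence is a Markov chain with kernels $P_n,\dots,P_1$. Hence $\mathbb E_\pi Z=\mathbb E_\pi Z'=1$. The density $f$ of $N(0,\eta I)$ relative to $\pi$ satisfies $\mathbb E_\pi f^2=e^{\|\theta^*\|^2/\eta}$. Hölder's inequality with exponents $2,4,4$ gives

$$\mathbb E(ZZ')^{1/4}=\mathbb E_\pi\big[f(\vartheta_1)(ZZ')^{1/4}\big]\le e^{B^2/(2\eta)}.$$

By Markov's inequality, with probability at least $1-e^{-L}$,

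$$\sum_i\big[g_i(\vartheta_i)+g_i(\vartheta_{i+1})\big]=\log(ZZ')\le2B^2/\eta+4L. \tag{7}$$

*Step 3: choice of $V_i$.* In the notation of Step 1, set $\beta=\epsilon/8$, $F=e^{\beta(u-\epsilon)/h}$ and $V_i=1+F$. Then

$$g_i\ge1-\frac{P_iV_i}{V_i}=\frac F{1+F}(1-e^{-\beta})(p_--e^\beta p_+). \tag{8}$$

Put $\rho=\mu(-z)\mu(z+u)$, so that $(1-e^{-u})\rho=\mu(z+u)-\mu(z)$. Monotonicity of $\mu$ gives $2p_+\le e^{-u}\rho$. Since $\log\mu$ is $1$-Lipschitz, $2p_-\ge e^{-h/2}\rho$. As $h/2\le\epsilon/8$,

$$2(p_--e^\beta p_+)\ge e^{-h/2}\rho\,(1-e^{\epsilon/4-u}). \tag{9}$$

We draw three conclusions from (8) and (9).

- If $u<\epsilon/4$, then $g_i\ge-F\ge-e^{-3\epsilon^2/(32\eta)}=-e^{-3L/2}\ge-1/T$.
- If $u\ge\epsilon/4$, then $g_i\ge0$.
- If $u>\epsilon$, then $F\ge1$ and $1-e^{\epsilon/4-u}\ge1-e^{-3u/4}\ge\frac34(1-e^{-u})$. Using $1-e^{-\beta}\ge\epsilon/16$ and $\frac34e^{-1/8}\ge\frac12$, we get $g_i\ge\frac\epsilon{128}(\mu(z+u)-\mu(z))$.

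Substituting these into (7) yields

$$\frac\epsilon{128}\sum_{i:\,y_i>z_i+\epsilon}\big(\mu(y_i)-\mu(z_i)\big)\le2+\frac{32B^2L}{\epsilon^2}+4L\le\frac{38B^2L}{\epsilon^2}.$$

The update (2) is invariant under $(x_i,r_i,r_i')\mapsto(-x_i,1-r_i,1-r_i')$. Hence the same bound holds for errors of the opposite sign. Since $2\cdot128\cdot38<10^4$, a union bound proves the lemma. ∎

### A.2 Proof of Lemma 5

The nested projections give $|\bar z_i^{(S)}-\bar z_i^{(k)}|\le2\epsilon_k$. The final projection moves $\bar z_i^{(S)}$ toward $z_i$ without passing it, because $|z_i|\le B$.

First let $i\in\mathcal B$, and write $D_i=D_1(y_i^{(0)},z_i)$. By (F2), both $\dot\mu(z_i)$ and $\dot\mu(y_i^{(0)})$ are at most $2D_i$. By (F1),

$$|\mu(\bar z_i)-\mu(z_i)|\le D_i+(e^2-1)\dot\mu(y_i^{(0)})\le14D_i,\qquad w_i\le16D_i.$$

Thus $|\xi_i|\le14D_i+32BD_i\le46BD_i$. Since $\sum_iD_i\le G$ on $\mathcal E_1$,

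$$\sum_{i\in\mathcal B}|\xi_i|\le46BG,\qquad\sum_{i\in\mathcal B}\dot\mu(z_i)\le2G.$$

Now let $i\notin\mathcal B$. Say that scale $k$ *fails* if $|y_i^{(k)}-z_i|>\epsilon_k$. If no scale up to $k$ fails, then $|\bar z_i^{(k)}-z_i|\le\epsilon_k$. This follows by induction, since each projection is then onto an interval containing $z_i$. Consequently $|\bar z_i-z_i|\le3\epsilon_k$. In particular, $|\bar z_i-z_i|\le3$.

If the first failure is at $k\ge1$, then $|\bar z_i-z_i|\le6\epsilon_k$, and (F2) gives

$$\dot\mu(z_i)(\bar z_i-z_i)^4\le2592\,\epsilon_k^3D_{\epsilon_k}(y_i^{(k)},z_i).$$

If no scale fails, then $|\bar z_i-z_i|\le3/T$. Summing over samples and scales gives, on $\mathcal E_1$,

$$\sum_{i\notin\mathcal B}\dot\mu(z_i)(\bar z_i-z_i)^4\le2592SG+21\le2600SG.$$

For $i\notin\mathcal B$, (F1) gives $w_i\ge e^{-3}\dot\mu(z_i)$. Taylor's theorem and (F1) give $|\xi_i|\le\frac{e^3}2\dot\mu(z_i)(\bar z_i-z_i)^2$. Therefore

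$$\sum_{i\notin\mathcal B}\xi_i^2/w_i\le\frac{e^9}4\cdot2600SG\le6\cdot10^6SG.$$

Finally, $H_n^*\preceq3GI+e^3\sum_{i\in E_n\setminus\mathcal B}w_ix_ix_i^\top\preceq e^3H_n$. ∎

### A.3 Proof of Lemma 6

We drop the subscript $v$ from $\psi,b,\gamma,N$. Call sample $i$ *misclassified* if either

- $y_i^{(0)}\le-v$ and $z_i>-v+1$, or
- $y_i^{(0)}>-v$ and $z_i<-v-1$.

In both cases, the interval between $y_i^{(0)}$ and $z_i$ strictly contains a unit interval with endpoint $-v$. By (F2), $D_1(y_i^{(0)},z_i)\ge\dot\mu(-v)/2\ge e^{-v}/8$. On $\mathcal E_1$, there are therefore at most $N$ misclassified samples.

At any time, $\psi=\sum_i\lambda_ix_i$ and $b=2-v\sum_i\lambda_i$. The sums run over the samples that caused updates, with $0\le\lambda_i\le\gamma$ and $\sum_i\lambda_i\le1$. Each such sample has $z_i\le1-v$ unless it is misclassified, in which case the excess is at most $2B$. Hence

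$$\psi^\top\theta^*\le(1-v)\sum_i\lambda_i+2B\gamma N\le b.$$

Writing $x=2\psi+(x-2\psi)$ and applying Cauchy–Schwarz proves the first claim.

After $k\ge B/\gamma$ updates, we have $b=2-v+v(1-\gamma)^k\le5/2-v$. A further update at $x$ then requires $\|x-2\psi\|>1+2/B$. Since

$$\|x-2\psi\|^2=\|x\|^2-4\psi^\top(x-\psi),$$

this forces $\psi^\top(x-\psi)<-1/B$. As $\gamma\le1/(4B)$,

$$\|\psi+\gamma(x-\psi)\|^2\le\|\psi\|^2-2\gamma/B+4\gamma^2\le\|\psi\|^2-\gamma/B.$$

Because $0\le\|\psi\|^2\le1$, there are at most $2B/\gamma+1=4B^2N+1$ updates in total.

Every sample counted in the second claim either causes an update or is misclassified. Their number is at most $4B^2N+1+N\le6B^2N=48B^2Ge^v$. ∎

## Appendix B. Proof of Theorem 2

Let

$$\mathfrak r_1=\min\{T,K^{1/4}T^{3/4},\sqrt{dT}\},\qquad\mathfrak r_2=\min\{T,\sqrt{KT},\sqrt\kappa\,d\}.$$

Since $\mathfrak r\le\mathfrak r_1+\mathfrak r_2$, it suffices to prove the lower bounds $c\mathfrak r_1$ and $c\mathfrak r_2/B^2$ separately. With $\kappa=1/\dot\mu(B)$, Assumption 2 follows from Assumption 1. We use the following bound on the Bernoulli divergence, which holds because $\dot\mu(z)\le\min\{1/4,e^z\}$:

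$$\mathrm{kl}\big(\mu(y),\mu(y+s)\big)=\int_0^s(s-u)\dot\mu(y+u)\,du\le\min\big\{s^2/8,\ e^y(e^s-1-s)\big\}. \tag{10}$$

**The bound $c\mathfrak r_1$.** Set

$$d'=\min\{d,T,\lfloor\sqrt{KT}\rfloor\},\quad k=\min\{K,d'\},\quad m=\lfloor d'/k\rfloor,\quad n=\lfloor T/m\rfloor.$$

Then $n\ge k\ge2$, $mk\ge d'/2$, $mn\ge T/2$ and $m^2k\le T$.

Use $m$ blocks of $n$ rounds. Each block offers its own $k$ coordinate vectors, with duplicates if $k<K$. Leftover rounds offer only zero vectors. In each block, an independent uniformly chosen coordinate of $\theta^*$ equals $\epsilon=\frac12\sqrt{k/n}$, and the others are zero. Then $\|\theta^*\|^2=mk/(4n)\le1$.

Fix a block and condition on the history before it. Compare each of its $k$ alternatives with the model in which all its logits are zero. By (10), Pinsker's inequality and Jensen's inequality, the expected fraction of pulls of the good coordinate is at most

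$$\frac1k+\sqrt{\frac{n\epsilon^2}{16k}}\le\frac58.$$

Every other pull costs $\mu(\epsilon)-1/2\ge\epsilon/5$. The average regret is thus at least $3mn\epsilon/40\ge c\sqrt{d'T}\ge c\mathfrak r_1$.

**The bound $c\mathfrak r_2/B^2$.** If $B<4$, then $\mathfrak r_2\le C\mathfrak r_1$, because $\min\{T,d\}\le\sqrt{dT}$ and $\min\{T,\sqrt{KT}\}\le K^{1/4}T^{3/4}$. So assume $B\ge4$, and put

$$b=B/2,\qquad N_0=e^b(d-1)/b^2,\qquad N=\big\lfloor\min\{T,\sqrt{(K-1)T},N_0\}\big\rfloor\ge1.$$

Since $\kappa\le4e^B$, we have $N\ge c\mathfrak r_2/B^2$.

We first find unit vectors $u_1,\dots,u_N\in\mathbb R^{d-1}$ such that

$$\sum_{i\ne j}\mathrm{kl}\big(\mu(-b),\mu(-b+b\,u_i^\top u_j)\big)\le4\qquad\text{for every }j. \tag{11}$$

Draw $2N$ independent uniform vectors from $\{\pm(d-1)^{-1/2}\}^{d-1}$. By (10) and $b^2\le d-1$, each summand has expectation at most

$$e^{-b}\big(e^{b^2/(2(d-1))}-1\big)\le1/N_0.$$

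For some realization, the $2N$ row sums therefore average at most $2$. At least $N$ of them are at most $4$. Keeping $N$ such vectors gives (11).

Define the pool arms $x_j=(1,u_j)/\sqrt2$ and a safe arm $x_0=(\sqrt2/B,0)$. Define the parameters $\theta_i=\frac B{\sqrt2}(-1,u_i)$ for $0\le i\le N$, where $u_0=0$. The safe arm has logit $-1$ under every $\theta_i$. Pool arm $j$ has logit $-b+b\,u_i^\top u_j$.

Each round offers the next $\min\{K-1,N\}$ pool arms in cyclic order. The remaining slots hold copies of the safe arm. By the choice of $N$, every pool arm is offered in at least $N$ rounds.

Let $\mathbb P_i$ be the law of the interaction under $\theta_i$. Let $n_j$ count the pulls of pool arm $j$, and put $n_+=\sum_{j=1}^Nn_j$. Under $\theta_0$, each pool pull costs at least $\mu(-1)-\mu(-2)$. We are therefore done if $\mathbb E_0n_+\ge N/50$.

Otherwise, define $F_i=\{n_i=0,\ n_+\le N/2\}$ for $1\le i\le N$. Markov's inequality gives

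$$\frac1N\sum_i\mathbb P_0(F_i^c)\le\frac3{50}.$$

Let $\mathbb P_i'$ be the auxiliary law obtained from $\mathbb P_i$ by changing only the logit of pool arm $i$ to $-b$. That arm is never pulled on $F_i$, so $\mathbb P_i'(F_i)=\mathbb P_i(F_i)$. The chain rule for divergence and (11) give

$$\frac1N\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i')\le\frac{4\,\mathbb E_0n_+}N\le\frac4{50}.$$

By Pinsker's and Jensen's inequalities, some $i$ has $\mathbb P_i(F_i)\ge1-\frac3{50}-\frac15>\frac12$.

On $F_i$, the safe arm is played in at least $N/2$ rounds that offer arm $i$. Under $\theta_i$, each of these rounds costs $\mu(0)-\mu(-1)$. Hence $\mathbb E_iR_T\ge cN$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 10.** For all $y,z\in\mathbb R$ and $\epsilon\in(0,1]$, we have $e^{-|z|}/4\le\dot\mu(z)\le e^{-|z|}$ and the following.

- **(F1)** $|\ddot\mu|\le\dot\mu$. Consequently, $\dot\mu(y)\le e^{|y-z|}\dot\mu(z)$ and $|\dot\mu(y)-\dot\mu(z)|\le|\mu(y)-\mu(z)|$.
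- **(F2)** If $|y-z|\ge\epsilon$, then $|\mu(y)-\mu(z)|\ge\frac\epsilon2\max\{\dot\mu(y),\dot\mu(z)\}$.
- **(F3)** $\mu(y-\epsilon)-D_\epsilon(y,z)\le\mu(z)\le\mu(y+\epsilon)+D_\epsilon(y,z)$.

*Proof.* The first claim and (F1) follow from $\dot\mu(z)=e^{-|z|}/(1+e^{-|z|})^2$ and $\ddot\mu=(1-2\mu)\dot\mu$. For (F2), integrate $\dot\mu(z\pm u)\ge e^{-u}\dot\mu(z)$ over $[0,\epsilon]$, and do the same at $y$. For (F3), consider $|y-z|\le\epsilon$ and $|y-z|>\epsilon$ separately. ∎

**Lemma 11.** Let $Y_1,\dots,Y_T\in[0,1]$ be adapted, with conditional means $\mathbb E_tY_t$ given the past. Each of the following holds with probability at least $1-e^{-L}$:

$$\sum_tY_t\le2\sum_t\mathbb E_tY_t+L,\qquad\sum_t\mathbb E_tY_t\le2\sum_tY_t+2L.$$

*Proof.* Convexity gives $\mathbb E_te^{Y_t}\le e^{2\mathbb E_tY_t}$ and $\mathbb E_te^{-Y_t}\le e^{-\mathbb E_tY_t/2}$. Apply Markov's inequality to the two resulting supermartingales. ∎

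**Lemma 12 (Bernstein's inequality).** Let $X_i$ be independent and centered, with $|X_i|\le b$ and total variance at most $V$. With probability at least $1-2e^{-L}$,

$$\Big|\sum_iX_i\Big|\le\sqrt{2VL}+2bL/3.$$

**Lemma 13 (elliptical potential; Abbasi-Yadkori et al., 2011, Lemma 11).** If $V_0\succ0$ and $V_i=V_{i-1}+u_iu_i^\top$, then

$$\sum_{i=1}^n\min\big\{1,\|u_i\|_{V_{i-1}^{-1}}^2\big\}\le2\log\frac{\det V_n}{\det V_0}.$$
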